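# Bayesian Agreement in Polynomial Time from Prior Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Bayesian agents can agree on the expectation of a bounded variable after a short conversation. Computing their posteriors is much harder: Aaronson's simulation takes time exponential in $1/\varepsilon^6$, and he asked whether polynomial time is possible. We show that it is possible for independent signals when the agents share a pool of prior samples. For every bounded target, our protocol brings the exact posterior expectations within $\varepsilon$ of each other with probability $1-\delta$, and estimates them, in time polynomial in $1/\varepsilon$ and $1/\delta$. For dependent signals linked by a known likelihood and fixed $\delta$, the time is polynomial in $1/\varepsilon$ and in the $\chi^2$ dependence of the signals. No bound depends on the size of the signal spaces.

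## 1 Introduction

Reconciling the predictions of parties who hold different information is a basic task in machine learning. It arises when a model assists a human expert, when two institutions hold different features of the same individuals, and in formal accounts of alignment [7, 8, 14]. The classical model has two Bayesian agents with a common prior. They cannot agree to disagree [3], and they reach consensus by exchanging expectations [11].

Aaronson [1] made this theory quantitative. He proved that $O(1/(\delta\varepsilon^2))$ bits bring the two posterior expectations within $\varepsilon$ with probability $1-\delta$. He also showed that agents who can only sample from the prior and evaluate the target can simulate such a conversation. The simulation takes time exponential in $1/(\delta^3\varepsilon^6)$, and he asked whether this can be made polynomial. Neyman [15] likewise asks under what circumstances agreement is computationally efficient.

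The difficulty is already present for independent signals. Suppose two laboratories measure unrelated features of a specimen, and the outcome is an arbitrary function of all the features. After each message, a Bayesian must average over the other party's signal, conditionally on everything said so far. The natural method is to weight prior samples by the likelihood of the conversation. However, a conversation that reveals $1/\varepsilon^2$ bits can leave only an exponentially small fraction of those samples useful.

We therefore design a conversation whose posterior stays within a polynomial factor of the prior. It rests on a dichotomy. Either an agent can *reveal* part of her expectation while only shifting the other's expectation by a public constant, or the other agent can *steer* that part by revealing something of his own. One linear system, built from samples, decides which case holds and supplies the message.

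This answers the polynomial-time question for independent signals with shared samples, and extends the answer to signals of polynomially bounded dependence. The conversation is a new one. We do not simulate the protocol that announces expectations, and we do not settle the question for arbitrarily dependent signals.

## 2 Agreement by Revealing and Steering

### 2.1 Problem Setting

Let $\mathcal X,\mathcal Y$ be finite sets of any size. Alice and Bob have:

- shared i.i.d. samples from priors $\nu_A$ on $\mathcal X$ and $\nu_B$ on $\mathcal Y$, as well as shared and private random numbers;
- an oracle for a likelihood $h:\mathcal X\times\mathcal Y\to[0,H]$ with $\mathbb E_{\nu_A\otimes\nu_B}h\ge1$, where $H$ is known;
- an oracle for a target $f:\mathcal X\times\mathcal Y\to[0,1]$.

The signals $(X,Y)$ follow the common prior $\mu\propto h\cdot\nu_A\otimes\nu_B$. Alice sees $X$ and Bob sees $Y$. For $H=1$ the signals are independent, and the agents use only the two subroutines of [1], run with shared randomness.

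Let $\Pi$ be the public record, consisting of the messages and the shared randomness used so far. The exact posterior expectations are
$$\alpha=\mathbb E[f\mid X,\Pi],\qquad \beta=\mathbb E[f\mid Y,\Pi].$$
A protocol *succeeds* if it ends with outputs $\hat\alpha,\hat\beta$ such that
$$|\alpha-\beta|\le\varepsilon,\qquad|\hat\alpha-\alpha|\le\varepsilon,\qquad|\hat\beta-\beta|\le\varepsilon.$$
The last two conditions rule out agreeing by ignoring the evidence. The *cost* is the total number of samples, oracle calls, bits sent and real arithmetic operations.

**Notations.** For a function $g(x,y)$ and distributions $p,q$, write $(gq)(x)=\mathbb E_q\,g(x,Y)$ and $(g^\top p)(y)=\mathbb E_p\,g(X,y)$. The positive and negative parts of $u$ are $u_+,u_-\ge0$. We write $P$ for the law of a run with signals from $\mu$, and $Q$ for the law of the same protocol run with signals from $\nu_A\otimes\nu_B$.

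### 2.2 Posterior Model

Every message is a weakly biased bit. Alice *speaks with* a public function $s$ by sending $\sigma\in\{\pm1\}$ with probability $(1+\sigma\eta s(X))/2$. Bob speaks with a function $t$ in the same way.

Let $a(x)$ be the product of the factors $1+\sigma\eta s(x)$ over Alice's messages, and define $b(y)$ likewise. Put
$$\bar p\propto a\,\nu_A,\qquad \bar q\propto b\,\nu_B,\qquad \bar Z=\mathbb E_{\bar p\otimes\bar q}\,h .$$

**Proposition 1.** *For any law of the signals, the posterior given $\Pi$ is proportional to that law times $a(x)b(y)$. Suppose the current posterior is a product $p\otimes q$ and Alice speaks with $s$. Then $q$ is unchanged, and for every function $F$,*
$$\mathbb E_{p'}F=\mathbb E_pF+\zeta\operatorname{Cov}_p(F,s),\qquad \zeta=\frac{\sigma\eta}{1+\sigma\eta\,\mathbb E_ps}.\tag{1}$$
*If $|\eta s|\le1/6$, then $\mathbb E\zeta=0$, $|\zeta|\le2\eta$ and $\eta^2\le\mathbb E\zeta^2\le2\eta^2$.*

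*Proof.* Fresh shared randomness is independent of the signals, so Bayes' rule gives the posterior and (1). The bit $\sigma$ has probability $(1+\sigma\eta\,\mathbb E_ps)/2$. Hence $\mathbb E\zeta=0$ and $\mathbb E\zeta^2=\eta^2/(1-\eta^2(\mathbb E_ps)^2)$. ∎

Thus the public posterior is $\pi\propto h\cdot\bar p\otimes\bar q$ under $P$, and $\bar p\otimes\bar q$ under $Q$. With $m=\mathbb E_\pi f$, we measure disagreement by
$$\mathcal D=\mathbb E_\pi|\alpha-m|+\mathbb E_\pi|\beta-m|\ \ge\ \mathbb E_\pi|\alpha-\beta|.$$

### 2.3 The Protocol

We fix absolute constants in this order: large integers $T,\Lambda$, a small $\theta>0$, $\gamma=\theta/(8T)$, and a large $M_0$. Set
$$M=\lceil M_0H/(\varepsilon\delta)\rceil,\qquad L=M^6,\qquad\eta=L^{-6}/6,\qquad\varepsilon_0=\varepsilon\delta/200 .$$

A public function $\omega_A$, initially $1$, records how much each possible signal of Alice has been exposed. It is multiplied by $1+\gamma\eta^2s^2$ whenever she speaks with $s$. Bob has a corresponding $\omega_B$.

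The protocol runs at most $J$ phases, where $J$ is fixed in Section 8. Each phase has a setup followed by rounds. We state here what each computation must deliver. Section 4 obtains these outputs from samples.

**Setup.** The agents compute estimates $\varphi,\psi,\hat Z,\hat m$ of $h\bar q,\ h^\top\bar p,\ \bar Z,\ m$, and define
$$p\propto\varphi\,\bar p,\qquad q\propto\psi\,\bar q,\qquad g(x,y)=\frac{\hat Z\,(f(x,y)-\hat m)\,h(x,y)}{\varphi(x)\psi(y)} .$$
They also compute functions $u,v$ and numbers $N,c_A,c_B$. With $k=d\pi/d(p\otimes q)$, the requirements are:

- **(S1)** $M^{-2}\le\varphi,\psi\le2H$, $\ \|p-\pi_X\|_1+\|q-\pi_Y\|_1\le8/M$, $\ |\hat m-m|\le\varepsilon_0$, $\ |g|\le L$, and $g=c_0(f-\hat m)k$ for some $c_0\in[\frac12,2]$.
- **(S2)** $|u|,|v|\le L$ and $\mathbb E_p(u-gq)^2+\mathbb E_q(v-g^\top p)^2\le L^{-4}$.
- **(S3)** $\varepsilon_0\le N-\mathbb E_p|u|-\mathbb E_q|v|\le3\varepsilon_0$.
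- **(S4)** $\mathbb E_p\min\{\omega_A/(c_A\varphi),L^3\}$ and $\mathbb E_q\min\{\omega_B/(c_B\psi),L^3\}$ lie in $[\frac12,2]$.

Since $\mathbb E_p|gq|=c_0\,\mathbb E_\pi|\alpha-\hat m|$, and likewise for Bob, these requirements give
$$1/L\le N\le2\mathcal D+8\varepsilon_0,\qquad \mathcal D\le2N+\varepsilon_0.\tag{2}$$
If $N\le16\varepsilon_0$, the conversation halts and the agents estimate $\alpha,\beta$. Otherwise (2) gives $N\le4\mathcal D$, and the rounds begin.

During the rounds, $\varphi,\psi,g,k,u,v,N,c_A,c_B$ stay fixed, while $p,q$ change with $a,b$. We use the current weight and seminorm
$$\rho_A=1+\frac{|u|}{N}+\frac{\omega_A}{c_A\varphi},\qquad \|r\|_A^2=\min_{c\in\mathbb R}\ \mathbb E_p\frac{(r-c)^2}{\rho_A},$$
and their counterparts $\rho_B$ and $\|\cdot\|_B$.

**Rounds.** Let $(z_1,z_2,z_3,z_4)=(u_+,u_-,v_+,v_-)$ and $(e_1,e_2,e_3,e_4)=(1,-1,1,-1)$. Each $z_i$ has a coefficient $\kappa_i$, initially $1$. Its *mass* is $R_i=\kappa_i\,\mathbb Ez_i$, with the expectation under $p$ or $q$ as appropriate.

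For $i=1,\dots,4$, the agents spend at most $T/\eta^2$ rounds on $z=\kappa_iz_i$. We describe $i\le2$. For $i\ge3$ the agents exchange roles.

A round first computes $\hat R$ with $|\hat R-R_i|\le L^{-2}$. If $\kappa_i>\Lambda$ or $\hat R\notin[N/\Lambda,\Lambda N]$, the agents pass to the next $i$. Otherwise they make one of two moves.

- **Reveal.** Alice speaks with a function $s$ such that
$$R_i/2\le\operatorname{Cov}_p(z,s)\le2R_i,\qquad \|\operatorname{Cov}_p(g(X,\cdot),s)\|_B\le2\sqrt\theta\,R_i.\tag{3}$$
- **Steer.** Bob speaks with a function $t$ such that
$$\|\operatorname{Cov}_q(g(\cdot,Y),t)-z\|_A\le2\sqrt\theta\,R_i,\tag{4}$$
and $\kappa_i$ is multiplied by $1+e_i\sigma\eta$.

Every function with which Alice speaks must also satisfy
$$|s|\le L^6,\qquad|\mathbb E_ps|\le L^{-4},\qquad\mathbb E_p[\rho_As^2]\le2/\theta,\tag{5}$$
and the same is required of Bob.

### 2.4 Relationship with Earlier Work

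The closest result is Aaronson's simulation [1]. It applies to every prior, given conditional sampling, and needs no shared samples, but it takes exponential time. Its extension to many agents and tasks [14] is also exponential. We know of no earlier polynomial bound for general targets, even with independent signals.

Collina et al. [7, 8] obtain efficient protocols by replacing Bayesian rationality with calibration conditions over many instances. Their results for Bayesians take the computation of posteriors as given. Bedaywi et al. [5] study efficient protocols for communication games, where the goal is utility. Other work asks when agreement aggregates all available information [10, 12]. We make no such claim, although each final posterior is at least as accurate, in mean square, as that agent's initial one.

Several of our tools are borrowed:

- The view of a conversation as a martingale of product measures, driven by weak signals, comes from [4, 6].
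- Controlling a measure by small random tilts is the idea of stochastic localization [9].
- The functions $\omega_A,\omega_B$ are multiplicative weights [2].
- Public discussion cannot increase mutual information [13].
- Posterior samples can be obtained from prior samples by rejection [16].

## 3 Agreement and Running Time

### 3.1 Main Result

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all $\varepsilon,\delta\in(0,\frac12]$ and all $\nu_A,\nu_B,h,f$. The protocol succeeds with probability at least $1-\delta$, at cost at most*
$$(\varepsilon\delta)^{-C}\quad\text{if }H=1,\qquad\qquad\Big(\frac{H}{\varepsilon\delta}\Big)^{C\log(1/\delta)}\quad\text{in general.}$$

The proof is in Section 8. It compares the protocol with an *idealized* version. That version draws exactly from $\bar p$ and $\bar q$, and repeats each computation until the requirements of Section 2.3 hold. It aborts if $\bar Z<\delta/6$ at the start of a phase. The rest of this section concerns the idealized version.

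### 3.2 Contraction under Independence

Fix the state after a setup that does not halt. Let $\tilde P$ be the law of the ensuing rounds when the signals are drawn from $p\otimes q$. Primes denote quantities at the end of the phase. Define
$$\lambda=\mathbb E_{p'\otimes q'}\,g,\qquad V=\mathbb E_{p'}|gq'-\lambda|+\mathbb E_{q'}|g^\top p'-\lambda| .$$

**Proposition 2.** *We have $\tilde{\mathbb E}\sqrt V\le\sqrt N/100$ and $\tilde{\mathbb E}[V+|\lambda|]\le C_0N$, where $C_0$ depends only on $T,\Lambda,\theta$.*

The proof is in Section 7. Both moves make the mass $R_i$ a positive martingale with relative fluctuations of order $\eta$. Such a martingale typically decays exponentially, while the side effects of the moves stay small.

### 3.3 Contraction under Dependence

Under the true prior a phase may fail to contract, but only by consuming mutual information. Let $I(\pi)$ be the mutual information of the signals under $\pi$, and put $\Delta=I(\pi)-\mathbb E_PI(\pi')$.

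**Proposition 3.** *We have $\Delta\ge0$ and $\mathbb E_P\sqrt{\mathcal D'}\le\frac12e^{C_1\Delta}\sqrt{\mathcal D}$ for an absolute constant $C_1$.*

*Proof.* Let $P^0$ be the law of the phase with signals from $\pi_X\otimes\pi_Y$. Its final posterior is a product $p^0\otimes q^0$. The chain rule gives
$$I(\pi)=\mathrm{KL}(P\|P^0)=\mathrm{KL}(P_\Pi\|P^0_\Pi)+\mathbb E_P\big[I(\pi')+\mathrm{KL}(\pi'_X\|p^0)+\mathrm{KL}(\pi'_Y\|q^0)\big].$$
Hence $\Delta\ge\mathrm{KL}(P_{X\Pi}\|P^0_{X\Pi})\ge0$, and the same holds for $Y$.

Since $dP/d\tilde P=k(X,Y)$, the likelihood ratios of $(X,\Pi)$, $(Y,\Pi)$ and $\Pi$ are $kq'$, $k^\top p'$ and $Z=\mathbb E_{p'\otimes q'}k$. Put
$$d=\mathbb E_{p'}|kq'-1|+\mathbb E_{q'}|k^\top p'-1|,$$
so that $|Z-1|\le d/2$. Pinsker's inequality and (S1) yield
$$\tilde{\mathbb E}d\le2\sqrt{2\Delta}+16/M.\tag{6}$$

We have $gq'=c_0(\alpha'-\hat m)\,kq'$. Thus for every real $\ell$,
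$$c_0Z\,\mathbb E_{\pi'}|\alpha'-\hat m-\ell/c_0|=\mathbb E_{p'}|gq'-\ell\,kq'|.$$
Add the analogous identity for Bob, and take the better of $\ell=\lambda$ and $\ell=0$. Recentering at the mean at most doubles an absolute deviation, so
$$Z\mathcal D'\le4\big(V+|\lambda|\min\{d,2\}\big).$$

Now use $\sqrt Z\le1+\sqrt{d/2}$ and $Z\min\{d,2\}\le2d$. By the Cauchy–Schwarz inequality and Proposition 2,
$$\mathbb E_P\sqrt{\mathcal D'}=\tilde{\mathbb E}\sqrt{Z\cdot Z\mathcal D'}\le\frac{\sqrt N}{50}+5\sqrt{C_0N\,\tilde{\mathbb E}d}.$$
By (6) and $N\le4\mathcal D$, this is at most $(\frac14+C'\Delta^{1/4})\sqrt{\mathcal D}$ for a constant $C'$, once $M_0$ is large. Finally, $\frac14+C'\Delta^{1/4}\le\frac12(1+C_1\Delta)$ for a suitable $C_1$. ∎

### 3.4 Size of the Posterior-to-Prior Ratio

A bound on the average information revealed would not suffice for sampling. A fraction of the posterior much larger than $\varepsilon$ could still sit on signals that the prior rarely produces. The weights $\omega_A,\omega_B$ prevent this.

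**Proposition 4.** *For every $W\ge1$, the $Q$-probability that $a(X)$ ever exceeds $W$ is at most $2\cdot3^JW^{-\gamma/2}$. The same holds for $b(Y)$.*

*Proof.* When Alice speaks, the conditional expectation of $\mathbb E_{\bar p}\,\omega_A$ increases by
$$\gamma\eta^2\,\mathbb E_{\bar p}[\omega_As^2]\le\gamma\eta^2c_A\,\mathbb E_{\bar p}[\varphi]\ \mathbb E_p[\rho_As^2]\le\frac{2\gamma\eta^2}{\theta}\,c_A\,\mathbb E_{\bar p}\varphi .$$
Under $Q$, the quantity $\mathbb E_{\bar p}\varphi$ is a martingale within the phase. There are at most $4T/\eta^2$ rounds, so the expected total increase is at most the initial value of $c_A\mathbb E_{\bar p}\varphi$. By (S4), that value is at most $2\,\mathbb E_{\bar p}\,\omega_A$. Therefore $\mathbb E_Q\,\omega_A(X)\le3^J$ at the end.

Given $X$ and the past, Jensen's inequality gives
$$\mathbb E(1+\sigma\eta s(X))^\gamma\le(1+\eta^2s(X)^2)^\gamma\le1+\gamma\eta^2s(X)^2.$$
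Thus $a(X)^\gamma/\omega_A(X)$ is a supermartingale starting at $1$. If $a(X)>W$ at some time, then either this supermartingale or the nondecreasing process $\omega_A(X)$ exceeds $W^{\gamma/2}$. The maximal inequality and Markov's inequality finish the proof. ∎

## 4 Computing the Moves from Samples

**Proposition 5.** *Let $\tau\in(0,1)$. At any state of the idealized protocol that has not aborted, the next setup or round can be computed from $(L/\tau)^{O(1)}$ fresh draws from $\bar p,\bar q$, so that its requirements hold with probability at least $1-\tau$. The computation uses polynomially many operations and evaluations of earlier functions.*

*Proof.* A draw from $p$ is obtained by accepting a draw from $\bar p$ with probability $\varphi/(2H)\ge1/L$, and similarly for $q$. We may therefore use $n=(L/\tau)^{O(1)}$ draws from any of the four distributions.

**Setup.** Take $\varphi(x)=M^{-2}+\frac1n\sum_jh(x,y_j)$ with $y_j\sim\bar q$, and define $\psi$ symmetrically. Let $\hat Z$ be an empirical mean of $h$, and $\hat m$ the corresponding $h$-weighted mean of $f$.

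The variance bound $H^2/n$ and Markov's inequality give $\mathbb E_{\bar p}|\varphi-h\bar q|\le2M^{-2}$ with the required probability, and likewise for $\psi$. Since $\bar Z\ge1/M$, (S1) follows.

Let $u,v$ be empirical versions of $gq,g^\top p$. Let $N$ be $2\varepsilon_0$ plus an empirical estimate of $\mathbb E_p|u|+\mathbb E_q|v|$. The same variance argument gives (S2) and (S3).

Choose $c_A$ so that the empirical mean of $\min\{\omega_A/(c_A\varphi),L^3\}$ is $1$, and choose $c_B$ likewise. The Dvoretzky–Kiefer–Wolfowitz inequality controls these means uniformly in $c_A,c_B$, which gives (S4).

**Rounds.** Let $\hat R$ be an empirical mean of $z$. If a move is required, then $z\le\Lambda L$, $\hat R\ge1/(\Lambda L)$ and $|R_i/\hat R-1|\le1/10$.

Draw $x_1,\dots,x_n\sim p$ and $y_1,\dots,y_n\sim q$. Solve the following square linear system for $(s_l),(t_j),c,c'$:
$$\begin{aligned}z(x_l)-\frac1n\sum_jg(x_l,y_j)t_j&=c+\theta\hat R\,\rho_A(x_l)s_l,&\qquad\sum_ls_l&=0,\\ \frac1n\sum_lg(x_l,y_j)s_l&=c'+\theta\hat R\,\rho_B(y_j)t_j,&\sum_jt_j&=0.\end{aligned}\tag{7}$$
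Multiplying by $s_l$ and $t_j$ and summing gives
$$G:=\frac1{n\hat R}\sum_ls_lz(x_l)=\frac\theta n\Big(\sum_l\rho_A(x_l)s_l^2+\sum_j\rho_B(y_j)t_j^2\Big).\tag{8}$$

For $z=0$, (8) forces the zero solution, so (7) is nonsingular. In general, (8) bounds the averages of $|s_l|$ and $|t_j|$ by $\Lambda L/(\theta\hat R)\le L^3$. The constraints make $c$ and $c'$ weighted averages of the left-hand sides of (7), so $|c|,|c'|\le2L^4$.

Define $s(x)$ and $t(y)$ everywhere by putting $x$ in place of $x_l$ in the first line of (7), and $y$ in place of $y_j$ in the second. These functions interpolate the solution, and $|s|,|t|\le L^6$.

We next pass from empirical means to true means. Fix $\xi=L^{-C_2}$. Call an error *negligible* if it is at most $L^{O(1)}\xi$, with an exponent independent of $C_2$.

The function $s$ is a linear combination of $z/\rho_A$, $1/\rho_A$ and the functions $g(\cdot,y_j)/\rho_A$, with coefficients of total size $L^{O(1)}$. These $n+2$ functions do not depend on the $x_l$. Apply Hoeffding's inequality and a union bound to their products with $1$, $z$ and $g(\cdot,y)$.

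For each fixed $y$, the empirical means of $s$, $sz$ and $s\,g(\cdot,y)$ then have negligible error, except with probability $O(n)\exp(-n\xi^2/L^{O(1)})$. The errors never exceed $L^{O(1)}$. Averaging over $y\sim q$ and using Markov's inequality makes the last error negligible in $L^2(q)$. The same argument applies to $t$.

With the required probability, $\mathbb E_ps$, $\mathbb E_qt$ and $\mathbb E_p[sz]-\hat RG$ are therefore negligible. Moreover, up to negligible $L^2$ errors,
$$z-\operatorname{Cov}_q(g(\cdot,Y),t)=c+\theta\hat R\rho_As,\qquad \operatorname{Cov}_p(g(X,\cdot),s)=c'+\theta\hat R\rho_Bt.\tag{9}$$
Integrating (9) against $s$ and $t$ shows that $\theta(\mathbb E_p[\rho_As^2]+\mathbb E_q[\rho_Bt^2])$ differs negligibly from $G$. Hence the squared seminorms of both left-hand sides of (9) are at most $\theta\hat R^2G$ plus a negligible term.

If $G\ge1$, Alice reveals with $s/G$. If $G<1$, Bob steers with $t$. For a large constant $C_2$, the chosen move satisfies (5) and, respectively, (3) or (4). ∎

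## 5 Applications and Limits

### 5.1 Unbounded Likelihoods and Latent Classes

**Corollary 1.** *Suppose $\mathbb Eh=1$ and $\mathbb Eh^2\le\chi$ under $\nu_A\otimes\nu_B$, with $\chi$ known. Then success with probability $1-\delta$ is possible at cost $(\chi/(\varepsilon\delta))^{O(\log(1/\delta))}$.*

*Proof.* Put $K=26\chi/(\varepsilon\delta)$. Run the protocol with likelihood $2\min\{h,K\}$ and parameters $(\varepsilon/3,\delta/2)$. Mark quantities under the truncated prior by a dagger. Then $\|P-P^\dagger\|_1\le2\chi/K$.

With $F=\operatorname{sign}(\alpha-\alpha^\dagger)$, a function of $(X,\Pi)$,
$$\mathbb E_P|\alpha-\alpha^\dagger|=(\mathbb E_P-\mathbb E_{P^\dagger})[F\,(f-\alpha^\dagger)]\le2\chi/K .$$
The same holds for Bob. By Markov's inequality, the failure probability is at most $\delta/2+13\chi/(K\varepsilon)=\delta$. ∎

For example, let the signals be conditionally independent given a latent class $\Theta$ with $r$ values. Take the marginals as $\nu_A,\nu_B$. Then
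$$h(x,y)=\sum_{j}\frac{\Pr(\Theta=j\mid x)\Pr(\Theta=j\mid y)}{\Pr(\Theta=j)}$$
is the kernel of a conditional expectation operator of rank at most $r$, so $\mathbb Eh^2\le r$. If these class probabilities can be evaluated, agreement on any bounded $f(x,y)$ costs $(r/\varepsilon)^{O(1)}$ for fixed $\delta$.

### 5.2 Dependence on the Likelihood Bound

**Proposition 6.** *Let $H$ be a perfect square, $\varepsilon<1/2$ and $\delta\le1/4$. Any protocol that succeeds with probability $1-\delta$ on all instances of Section 2.1 has cost at least $\sqrt H/3$.*

*Proof.* Let $\nu_A,\nu_B$ be uniform on $n$ points. Choose random sets $A,B$ of size $n/\sqrt H$ and a fair bit $\ell$. Put $h=H\mathbf 1_{A\times B}$ and $f=\ell\,\mathbf 1_{A\times B}$, so that $\alpha=\beta=\ell$.

Run a protocol of cost $K$ with every oracle answer replaced by zero. It has at most $2^{K+1}$ transcripts, so it queries $(X,Y)$ with probability $O(K2^K/n)$. Any other query lies in $A\times B$ with probability at most $H^{-1/2}$. If no query does, this run is the true run, and its outputs are independent of $\ell$.

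As $n\to\infty$, the failure probability is thus at least $\frac12(1-K/\sqrt H)-o(1)$. This exceeds $1/4$ when $K<\sqrt H/3$. ∎

## 6 Conclusions

With shared prior samples, Bayesian agreement on any bounded target takes polynomial time for independent signals. At fixed confidence, the same holds for signals with a known likelihood and polynomially bounded $\chi^2$ dependence. Our exponents are large, and the protocol sends more bits than Aaronson's. The argument does not cover agents without shared randomness, or strongly dependent priors given only by conditional sampling.

## 7 Proof of Proposition 2

All probabilities are under $\tilde P$. The public posterior is then the current $p\otimes q$, so (1) applies. Constants in $O(\cdot)$ may depend on $T,\Lambda,\theta$, but not on $M_0$.

**Exact martingales.** For the analysis, update $\kappa_i$ by the factor $1+e_i\zeta$ instead of $1+e_i\sigma\eta$. By (5), $|\zeta-\sigma\eta|\le2\eta^2L^{-4}$. The change therefore multiplies $\kappa_i$ by $1+O(L^{-4})$ and alters $z$ by $O(L^{-3})$ pointwise.

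Whenever a bit is sent, $1/(2\Lambda L)\le R_i\le2\Lambda N$. So (3) and (4) remain true with the constants $\frac12,\,2,\,2\sqrt\theta$ replaced by $\frac13,\,3,\,3\sqrt\theta$. Also, $0<\kappa_i\le2\Lambda$ throughout.

In any round, at most one of $\kappa_i$ and $\mathbb Ez_i$ changes. Hence $\kappa_i$ and $R_i$ are nonnegative martingales over the whole phase. They start at $1$ and at a value at most $N$, respectively.

**The masses decay.** A move on $z_i$ multiplies $R_i$ by $1+r\zeta$, where $\frac13\le|r|\le3$. Since $\sqrt{1+x}\le1+x/2-x^2/16$ for $|x|\le\frac12$, the move multiplies $\sqrt{R_i}$ by at most $1-\eta^2/144$ in conditional expectation.

The work on $z_i$ can end in three ways.

- All $T/\eta^2$ rounds are used. This contributes at most $e^{-T/144}\sqrt N$ to $\tilde{\mathbb E}\sqrt{R_i}$.
- It ends with $\hat R<N/\Lambda$. Then $R_i\le2N/\Lambda$.
- It ends at an upper threshold. Then $\kappa_i>\Lambda/2$ or $R_i>\Lambda N/2$, an event of probability at most $4/\Lambda$. By the Cauchy–Schwarz inequality, it contributes at most $2\sqrt{N/\Lambda}$.

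Afterwards $\sqrt{R_i}$ is a supermartingale. At the end of the phase,
$$\tilde{\mathbb E}\sqrt{R_i}\le\big(e^{-T/144}+4\Lambda^{-1/2}\big)\sqrt N,\qquad\tilde{\mathbb E}R_i\le N.\tag{10}$$

**The side effects are small.** Define
$$w_A=gq-\kappa_1z_1+\kappa_2z_2,\qquad w_B=g^\top p-\kappa_3z_3+\kappa_4z_4,\qquad\mathcal E=\|w_A\|_A^2+\|w_B\|_B^2.$$
By (S2), initially $\mathcal E\le L^{-4}$.

Suppose Alice speaks, in either kind of move. Then $w_A$ is unchanged. Its squared seminorm is concave in $p$ and nonincreasing in $\rho_A$, so its expectation does not increase.

On Bob's side, $q$ and $\rho_B$ are unchanged, and $w_B$ changes by $\zeta r$ for a function $r$ with $\|r\|_B\le3\sqrt\theta R_i$. The seminorm is Hilbertian and $\mathbb E\zeta=0$. Hence $\|w_B\|_B^2$ increases in expectation by at most $18\eta^2\theta R_i^2$. Bob's messages are symmetric, so at all times
$$\tilde{\mathbb E}\mathcal E\le L^{-4}+288\,\theta T\Lambda^2N^2.\tag{11}$$

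We convert this into an $L^1$ bound. Let $S_A=\mathbb E_p\min\{\rho_A,L^3\}$, which is initially at most $4$ by (S3) and (S4). Each message of Alice increases its expectation by at most $\gamma\eta^2\,\mathbb E_p[\rho_As^2]\le2\gamma\eta^2/\theta$. Thus $\tilde{\mathbb E}S_A\le5$.

The constant $c$ that attains $\|w_A\|_A$ satisfies $|w_A-c|\le6\Lambda L$. Splitting according to whether $\rho_A\le L^3$ gives
$$\mathbb E_p|w_A-c|\le\sqrt{S_A}\,\|w_A\|_A+6\Lambda L^{-2}S_A .$$
Let $U=\min_c\mathbb E_{p'}|w_A-c|+\min_c\mathbb E_{q'}|w_B-c|$ at the end of the phase. Then
$$\tilde{\mathbb E}U\le\sqrt{10\,\tilde{\mathbb E}\mathcal E}+60\Lambda L^{-2}.\tag{12}$$

We have $V\le2(\sum_iR_i+U)$ and $N\ge1/L$. Choose $T$ and $\Lambda$ large in (10), then $\theta$ small in (11), and finally $M_0$ large. Together with (12), this gives $\tilde{\mathbb E}\sqrt V\le\sqrt N/100$ and $\tilde{\mathbb E}V\le9N$.

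**The mean stays bounded.** The process $\mathbb E_{p\otimes q}\,g$ is a martingale whose initial absolute value is at most $2N$. A message of Alice changes it by $\zeta\operatorname{Cov}_p(gq,s)$. By (5) and $\rho_A\ge|u|/N$,
$$|\operatorname{Cov}_p(gq,s)|\le\sqrt{2/\theta}\,\|gq\|_A+2L^{-3},\qquad\|gq\|_A\le\|w_A\|_A+2\Lambda\sqrt{N\,\mathbb E_p|u|}.$$
Here $\mathbb E_p|u|$ is a martingale starting below $N$. By (11), each increment has second moment $O(\eta^2N^2)$, and the same holds for Bob. Summing over at most $4T/\eta^2$ rounds gives $\tilde{\mathbb E}\lambda^2=O(N^2)$. ∎

## 8 Proof of Theorem 1

We exclude six events, each of $P$-probability at most $\delta/6$. The first five concern the idealized protocol.

**1. Abort.** We have $dP_\Pi/dQ_\Pi=\bar Z/\mathbb E_{\nu_A\otimes\nu_B}h$. Hence $1/\bar Z$ is a $P$-supermartingale starting at or below $1$. The probability that $\bar Z$ ever falls below $\delta/6$ is at most $\delta/6$.

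**2. Too much mutual information is consumed.** At the start of any phase that is run,
$$I(\pi)\le\mathrm{KL}(\pi\|\bar p\otimes\bar q)\le B_0:=\log(6H/\delta).$$
Let $\Delta_j$ be the quantity of Proposition 3 for phase $j$, or zero if its rounds are not run. Then $\Delta_j\le B_0$. By telescoping, the conditional expectation of $\sum_{i\ge j}\Delta_i$ after setup $j$ is also at most $B_0$.

Cut the sequence into blocks, closing a block once its sum exceeds $2B_0$. Each block closes with conditional probability at most $1/2$ and has sum at most $3B_0$. Except with probability $\delta/6$,
$$\sum_j\Delta_j\le B_1:=3B_0\lceil\log_2(6/\delta)\rceil .$$
If $H=1$, every $\Delta_j$ is zero, and we take $B_1=0$.

**3. Slow contraction.** Let $\mathcal D_j$ be the disagreement after $j$ phases. By Proposition 3, the process
$$2^j\exp\Big(-C_1\sum_{i\le j}\Delta_i\Big)\sqrt{\mathcal D_j},$$
stopped when the protocol ends, is a supermartingale starting at or below $1$. Except with probability $\delta/6$, it never exceeds $6/\delta$. Rounds are run only while $\mathcal D\ge4\varepsilon_0$. Outside events 1–3, the protocol therefore halts within
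$$J=O(\log M+B_1)$$
phases. This fixes $J$.

**4. Disagreement at the end.** On halting, (2) gives $\mathcal D\le33\varepsilon_0$. By Markov's inequality, $|\alpha-\beta|>\varepsilon$ has probability at most $\delta/6$.

**5. Inaccurate outputs.** Alice outputs
$$\hat\alpha=\frac{\sum_jh(X,y_j)f(X,y_j)}{\sum_jh(X,y_j)}$$
with fresh $y_j\sim\bar q$. Under $\pi$, the signal $X$ has density $h\bar q/\bar Z$ with respect to $\bar p$. So $(h\bar q)(X)\ge\delta\bar Z/24\ge\delta^2/144$ except with probability $\delta/24$. Given this, Hoeffding's inequality with $M^{O(1)}$ draws yields $|\hat\alpha-\alpha|\le\varepsilon$ except with probability $\delta/24$. Bob does the same.

**6. The actual run differs from the idealized run.** The actual protocol performs each computation of Proposition 5 once. There are $M^{O(1)}$ computations. With $\tau=M^{-O(1)}$, all first attempts in the idealized run meet their requirements except with probability $\delta/12$. These attempts and the final estimates use at most $n_0=M^{O(1)}$ draws from $\bar p$ and $\bar q$.

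The actual protocol replaces each draw from $\bar p$ by rejection sampling from the shared pool. It accepts $x\sim\nu_A$ with probability $\min\{1,a(x)/W\}$ and gives up after $W^3$ attempts.

The accepted law is within total variation $\bar p(a>W)$ of $\bar p$. If $\bar p(a>W)\le\frac12$ and $\mathbb E_{\nu_A}a\ge1/W$, each attempt is accepted with probability at least $1/(2W^2)$. The draw can thus be coupled to an exact one, except with conditional probability
$$2\,\bar p(a>W)+\mathbf 1\{\mathbb E_{\nu_A}a<1/W\}+e^{-W/2}.\tag{13}$$

Under $Q$, the distribution $\bar p$ is the posterior of $X$, and $1/\mathbb E_{\nu_A}a$ is a martingale starting at $1$. Moreover, $P\le HQ$. By Proposition 4, the $P$-expectation of (13) is at most
$$H\big(4\cdot3^JW^{-\gamma/2}+W^{-1}+e^{-W/2}\big).$$
The same bound holds for draws from $\bar q$. Since $n_0$ does not depend on $W$, we can choose $W=(3^Jn_0H/\delta)^{O(1)}$ so that all couplings hold except with probability $\delta/12$.

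When the two runs coincide, they have the same functions $a,b$. By Proposition 1, they then have the same exact posteriors $\alpha,\beta$. The actual protocol therefore succeeds outside the six events.

**Cost.** Each public function is an explicit formula of size $M^{O(1)}$. It involves oracle values, stored numbers, and earlier functions evaluated at the same point. Evaluating these functions in chronological order gives $a(x)$ or $b(y)$ at any new point in $M^{O(1)}$ operations. The total cost is thus
$$W^3M^{O(1)}=(3^JM)^{O(1)}.$$
If $H=1$, then $J=O(\log M)$. In general, $J=O(\log(1/\delta)\log M)$. These give the two bounds of the theorem. ∎
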